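\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\clip}{clip}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{The multi-logistic queue model: how many differential equations does a queue need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fluid flow models replace the packet simulation of a queue by a few ordinary differential equations. We determine how accurate they can be. Consider an initially empty $M_t/M_t/1$ queue and all arrival and service rates with total integral at most $N$, where $N$ is large. Up to a constant factor, the least worst-case error in the mean queue size attainable with $d\le\sqrt N$ locally Lipschitz equations is $\sqrt N\exp(-\Theta(\sqrt d+d/\log N))$. In particular, $\Theta(\log^2N)$ equations are necessary and sufficient for an error of one packet. The upper bound comes from an explicit nonlinear extension of the logistic queue model. It also gives the outflow and the queue size probabilities, and it allows bounded bursts and a fixed number of servers. Linear models need at least order $\sqrt N$ equations. So does any model that separates two flows sharing a first-in first-out queue, whereas preemptive priorities need only $O(\log^2N)$. For a deterministic server whose traffic has a logarithmic strong Brownian approximation, $\Theta(\log^2N)$ equations are necessary and sufficient for an error $O(\log N)$.
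\end{abstract}

\end{frontmatter}

\section{Introduction}

A digital twin of a communication network has to predict queue sizes and throughputs from traffic rates that change over time. Packet simulation is accurate, but its cost grows with the number of packets. The usual alternative is a small system of ordinary differential equations (ODEs) driven by the rates.

\medskip

The \textit{logistic queue model} of Coltraro, Ruiz and Velasco \cite{CRV} is a single equation of this kind. They prove that it has the qualitative behaviour of a queue. In their experiments, where it is fed with aggregated traffic traces, it comes close to a discrete event simulator at a small fraction of the cost. This raises a question about the whole approach. Can a small system of ODEs be \emph{guaranteed} to match the packet system for every traffic profile, and how small can it be?

\medskip

We answer this question for the basic time-varying queue, taking the rates as input and the expected queue size as target. Let $N$ bound the expected number of arrivals and service opportunities. For an initially empty $M_t/M_t/1$ queue, large $N$ and $d\le\sqrt N$, the best system of $d$ locally Lipschitz ODEs has worst-case error
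\[
\sqrt N\,\exp\Big(-\Theta\Big(\sqrt d+\frac{d}{\log N}\Big)\Big),
\]
up to a constant factor. Thus no model with a fixed number of equations improves on the order $\sqrt N$ of the error of the plain fluid queue. On the other hand, $O(\log^2N)$ equations bring the error below one packet, however abruptly the load moves between light traffic and overload.

\medskip

The construction starts from the observation that the logistic model is a simplified equation for \emph{one} value of the generating function of the queue. We follow several complex values instead, and we use ordinary logistic queues to decide when those values can be trusted.

\section{Related work}

The logistic model is a smoothing of Vickrey's point queue \cite{Vickrey}. The point queue is the fluid limit of the $M_t/M_t/1$ queue, and Mandelbaum and Massey \cite{MM} describe its diffusion corrections. Many authors have sought better accuracy by closing the equations for the first moments. There are closures with one equation \cite{Rider}, two \cite{RO} and three \cite{MP}. A drift-diffusion equation is proposed in \cite{AGK}, together with a numerical comparison of several such methods.

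\medskip

The closest rigorous work on closures is that of Engblom and Pender \cite{EP}, who bound the truncation error of a Poisson--Charlier expansion. Their bounds involve a weighted Sobolev norm of the unknown distribution, which can be exponentially large when the queue moves away from the reference law. Truncating the Kolmogorov equations is accurate for all inputs, but takes order $N$ equations. We know of no earlier closure of polylogarithmic size with a guarantee for all inputs, and of no lower bound for general nonlinear closures of this queue.

\medskip

Several of our tools are classical. The reduction of the $M_t/M_t/1$ queue to an integral equation at the boundary goes back to Clarke \cite{Clarke}. Replacing a memory kernel by a few ODEs through contour quadrature is the basis of fast convolution \cite{LS}, and Jiang, Greengard and Wang \cite{JGW} apply it to the heat kernel. The resulting recurrences are designed for a stationary boundary, see \cite[Section 3.10.2]{WGJV}. A queue with arbitrary rates corresponds to a boundary in arbitrary motion, and the modes then grow exponentially during overload. Overcoming this growth is the main new step in our upper bound.

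\medskip

The lower bound uses the Borsuk--Ulam theorem as in the theory of nonlinear widths \cite{DHM}. Root-exponential rates are familiar from rational approximation \cite{Newman} and Hankel operators \cite{Widom}, and have recently been used for sequence models of finite Hankel rank \cite{Song}.

\subsection{Contributions}

All queues below start empty and have an infinite buffer.
\begin{enumerate}
\item We construct the \textit{multi-logistic queue model}. With $O(\log N\log(N/\eps))$ equations it predicts the mean size of a Markovian queue within $\eps$ for every input, together with its outflow and its probabilities. The constant depends on the burst law and on the number of servers (Theorem \ref{thm:accuracy}).
\item We prove the two-sided error law stated above for the $M_t/M_t/1$ queue (Theorem \ref{thm:law}). Linear models need exponentially more equations for an error of one packet (Proposition \ref{prop:linear}).
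\item We transfer the order $\log^2N$ to a deterministic server, at accuracy $O(\log N)$ and under a strong approximation hypothesis on the traffic (Theorem \ref{thm:gd1}).
\item We show that predicting one of two flows in a first-in first-out (FIFO) queue within one packet takes at least order $\sqrt N$ equations (Proposition \ref{prop:fifo}). Under preemptive priority $O(\log^2N)$ suffice.
\end{enumerate}

\subsection{Organization}

Section \ref{sec:derivation} derives the model and Section \ref{sec:properties} proves its accuracy. Section \ref{sec:optimal} determines the optimal number of equations. Section \ref{sec:extensions} treats deterministic servers and several flows.

\subsection{Notations}

\begin{enumerate}
\item[-] \textit{Input}: a pair of nonnegative, bounded, piecewise continuous functions on a finite interval starting at $0$, the inflow $X$ and the capacity $\mu$. Its \textit{volume} is $\int(X+\mu)$.
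\item[-] \textit{Packet queue}: bursts of $k$ packets, $1\le k\le B$, arrive as independent Poisson processes of rates $\beta_kX(t)$. Here $\beta_k\ge0$, $\beta_1>0$ and $\sum k\beta_k=1$. Service opportunities form an independent Poisson process of rate $\mu(t)$. An opportunity that finds $l$ packets is \textit{wasted} with probability $\gamma_l=(1-l/m)^+$, and otherwise removes a packet. This describes $m$ exponential servers. The case $B=m=1$ is the $M_t/M_t/1$ queue.
\item[-] \textit{Queue size}: $Q(t)$ is the number of packets in the system, with $Q(0)=0$, and $P_n(t)=\Prob(Q(t)=n)$.
\item[-] \textit{Free walk}: $Z(t)$ is the number of packets that arrive by time $t$ minus the number of service opportunities.
\item[-] \textit{Reflection}: $\Gamma x(t)=\sup_{0\le s\le t}(x(t)-x(s))$. It satisfies $\|\Gamma x-\Gamma y\|_\infty\le2\|x-y\|_\infty$. For the $M_t/M_t/1$ queue $Q=\Gamma Z$, and the point queue is $\Gamma(\int(X-\mu))$.
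\item[-] \textit{Constants}: $c,C$ are positive and may change between lines. They are absolute unless stated otherwise. We write $\clip(x)=\min\{1,x^+\}$.
\end{enumerate}

\begin{defn}[\textbf{Fluid model}]\label{def:model}
A \textit{model of order $d$} is a system
\[
\mathbf x'=F(t,\mathbf x,X(t),\mu(t)),\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^d,
\]
with a prediction $q(t)$ that is any function of $(t,\mathbf x(t),X(t),\mu(t))$. We require that $F$ be continuous and locally Lipschitz in $\mathbf x$, and that solutions exist for the inputs considered. The model may depend on $N$ and on the desired accuracy. For the $M_t/M_t/1$ queue we put
\[
\mathcal E_d(N)=\inf_{\text{models of order }d}\ \ \sup_{\text{inputs of volume}\le N}\ \ \sup_t\,|q(t)-\E Q(t)|.
\]
\end{defn}

\section{Derivation of the multi-logistic queue model}\label{sec:derivation}

In terms of the net input $x(t)=\int_0^t(X-\mu)$, the logistic queue of \cite{CRV} with parameter $\alpha>0$ is the solution $r=\Gamma_\alpha x$ of
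\begin{equation}\label{eq:logistic}
r'=(x')^+-(1-e^{-\alpha r})(x')^-,\qquad r(0)=0 .
\end{equation}
This equation can be solved explicitly.

\begin{lem}[\textbf{Logistic and point queues}]\label{lem:logistic}
The solution of \eqref{eq:logistic} exists for all times, and
\[
x'\le r'\le(x')^+,\qquad
\Gamma x(t)\le r(t)\le\Gamma x(t)+\frac1\alpha\log\Big(1+\alpha\int_0^t(x')^+\Big).
\]
\end{lem}

\begin{proof}
For $u=e^{\alpha r}$ the equation becomes linear:
\begin{equation}\label{eq:linearized}
u'=\alpha x'u+\alpha(x')^- .
\end{equation}
Its solution is $u(t)=1+\alpha\int_0^t(x'(s))^+e^{\alpha(x(t)-x(s))}ds$. This gives the upper bound on $r$ and shows that $r\ge0$, from which the bounds on $r'$ follow. Integrating $r'\ge x'$ over $[s,t]$ gives $r\ge\Gamma x$.
\end{proof}

Now consider the packet queue. By the forward equations, $G(t,w)=\E e^{wQ(t)}$ satisfies
\begin{equation}\label{eq:G}
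\partial_tG=\psi_t(w)G+\mu(1-e^{-w})\sum_{l<m}\gamma_lP_le^{lw},
\end{equation}
where
\[
\psi_t(w)=X(t)\sum_k\beta_k(e^{kw}-1)+\mu(t)(e^{-w}-1).
\]
The mean obeys the conservation law
\begin{equation}\label{eq:mean}
(\E Q)'=X-\bar Y,\qquad \bar Y=\mu\Big(1-\sum_{l<m}\gamma_lP_l\Big),
\end{equation}
in which $\bar Y$ is the expected outflow.

Take $B=m=1$ and $w=\alpha$. If we replace $e^{\pm w}-1$ by $\pm w$, and the rate $\mu P_0$ of wasted service by $(\mu-X)^+$, then \eqref{eq:G} turns into \eqref{eq:linearized}. The second replacement is the serious one. We avoid it by recovering the $P_l$ from several values of $G$.

\subsection{Modes}

The probabilities are Fourier coefficients of $G$ on the imaginary axis. There $G$ may oscillate rapidly, so we tilt the contour to the right. Fix $N\ge\max\{2,m\}$ and $0<\eps\le1$, and put
\[
\kappa=\frac{\beta_1}{16B},\qquad \eta=\frac{\eps}{5mN^2},\qquad H=1+\log\frac{2(1+N)}\eta,
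\]
\[
M=e^H(1+3me^mN),\qquad J=\Big\lceil\log\frac{12M}{\eta}\Big\rceil .
\]
Cut $[0,\pi]$ into panels at the points $\pi(1+\kappa)^{-1},\pi(1+\kappa)^{-2},\dots$, stopping at the first one that is at most $1/(8BN)$. Place the $J$-point Gauss--Legendre rule on each panel. Let $y_j$ and $\omega_j$ be all the nodes and weights, and set $w_j=(\kappa+\ii)y_j$. The model has one complex variable $u_j$, called a \textit{mode}, for each node.

\subsection{Gates}

The tilt damps the modes in underload but amplifies them in overload, and then the quadrature fails. However, after an overload long enough to cause this, the queue is very unlikely to be short. We may then simply set the required probabilities to zero.

To detect overloads of every length we use logistic queues at all scales. For $1\le k\le\lceil\log_2N\rceil$ put
\[
\alpha_k=\frac{2^{-k}}B,\qquad x_k(t)=\int_0^t\big((1-2^{-k})X-(1+2^{-k})\mu\big).
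\]

\begin{defn}[\textbf{Multi-logistic queue model}]
The model consists of the logistic queues $r_k=\Gamma_{\alpha_k}x_k$ and the equations
\begin{equation}\label{eq:model}
\begin{cases}
u_j'=\psi_t(w_j)u_j+\mu(1-e^{-w_j})\sum_{l<m}\gamma_lp_le^{lw_j},& u_j(0)=1,\\[2pt]
q'=X-Y,& q(0)=0,
\end{cases}
\end{equation}
where $Y=\mu(1-\sum_{l<m}\gamma_lp_l)$ and, for integers $0\le n\le2N$,
\begin{align*}
p_n&=\chi_n\clip(\Sigma_n),\qquad
\chi_n=\clip\Big(H-\max_k\alpha_k(r_k-n)\Big),\\
\Sigma_n&=\frac1\pi\im\Big((\kappa+\ii)\sum_j\omega_je^{-nw_j}u_j\Big).
\end{align*}
\end{defn}

\begin{rem}
Only $p_0,\dots,p_{m-1}$ enter the equations, and the other $p_n$ are outputs. For one server the outflow is $Y=\mu(1-p_0)\in[0,\mu]$.
\end{rem}

\section{Mathematical properties of the multi-logistic queue model}\label{sec:properties}

Throughout this section the input has volume at most $N$. The right-hand side of the model is locally Lipschitz in the state. The $r_k$ exist by Lemma \ref{lem:logistic}, and $0\le p_l\le1$ prevents blow-up in \eqref{eq:model}. So there is a unique solution on the whole time interval.

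We first identify what the modes represent. Let $\mathcal A_t$ be the forward operator of the free walk, which is bounded on $\ell^1(\mathbb Z)$, and let $\delta_l$ be the unit mass at $l$. Define a real sequence $\hat P(t)$ by
\begin{equation}\label{eq:signed}
\hat P'=\mathcal A_t\hat P+\mu\sum_{l<m}\gamma_lp_l(\delta_l-\delta_{l-1}),\qquad \hat P(0)=\delta_0 .
\end{equation}
The true law $P$ solves the same equation with $P_l$ in place of $p_l$. For $s\le t$ write
\[
A=\int_s^tX,\qquad S=\int_s^t\mu,\qquad \Psi_{s,t}(w)=\int_s^t\psi_\tau(w)\,d\tau .
\]
By Duhamel's formula, $\hat G(t,w)=\sum_n\hat P_n(t)e^{nw}$ is entire in $w$ and equals
\begin{equation}\label{eq:duhamel}
e^{\Psi_{0,t}(w)}+\int_0^te^{\Psi_{s,t}(w)}\mu(s)(1-e^{-w})\sum_{l<m}\gamma_lp_l(s)e^{lw}\,ds .
\end{equation}
In particular $u_j(t)=\hat G(t,w_j)$.

We will use two estimates. Since $e^z-1\le z+z^2$ for real $|z|\le1$,
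\begin{equation}\label{eq:cumulant}
\Psi_{s,t}(a)\le a(A-S)+Ba^2(A+S)\qquad\text{for real }|a|\le1/B .
\end{equation}
By Lemma \ref{lem:logistic}, the point queues $v_k=\Gamma x_k$ satisfy
\begin{equation}\label{eq:vk}
v_k(t)=\max_{s\le t}\big(A-S-B\alpha_k(A+S)\big),\qquad
0\le\alpha_k(r_k-v_k)\le\log(1+N).
\end{equation}

\begin{prop}[\textbf{Closed gate}]\label{prop:closed}
If $\chi_n(t)<1$, then $P_n(t)\le\eta/2$.
\end{prop}

\begin{proof}
For some $k$ we have $\alpha_k(r_k-n)>H-1$, so $\alpha_k(v_k-n)>\log(2/\eta)$. Choose $s$ attaining the maximum in \eqref{eq:vk}. Since $Q(t)\ge Z(t)-Z(s)$, Chernoff's bound and \eqref{eq:cumulant} give
\[
\Prob(Q(t)\le n)\le e^{\alpha_kn+\Psi_{s,t}(-\alpha_k)}\le e^{-\alpha_k(v_k-n)}\le\eta/2.\qedhere
\]
\end{proof}

\begin{prop}[\textbf{Open gate}]\label{prop:open}
If $\chi_n(t)>0$, then $|\Sigma_n(t)-\hat P_n(t)|\le\eta/2$.
\end{prop}

\begin{proof}
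The hypothesis and \eqref{eq:vk} give $A-S-n\le H/\alpha_k+B\alpha_k(A+S)$ for every $k$ and every $s\le t$. Hence
\begin{equation}\label{eq:allscales}
a(A-S-n)\le H+2Ba^2(A+S)\qquad\text{for }0\le a\le\frac1{2B}.
\end{equation}
Indeed, either some $\alpha_k$ lies in $[a,2a]$, or $a\le1/N$ and the left side is at most $1$.

Let $w=a+\ii b$ with $a$ in this range. From the definition of $\psi_t$,
\[
\re\Psi_{s,t}(w)\le\Psi_{s,t}(a)-\tfrac12\beta_1(A+S)(1-\cos b).
\]
Together with \eqref{eq:cumulant} and \eqref{eq:allscales}, this yields
\begin{equation}\label{eq:wedge}
\re(\Psi_{s,t}(w)-nw)\le H+(A+S)\big(3Ba^2-\tfrac12\beta_1(1-\cos b)\big).
\end{equation}

Consider a panel with centre $y_*$ and half-length $\ell$. Let $w=(\kappa+\ii)y$, where $y$ is complex and $|y-y_*|\le5\ell/3$. We claim that $\re(\Psi_{s,t}(w)-nw)\le H$. There are two cases.
\begin{enumerate}
\item The panel does not contain $0$. Then $\ell\le\kappa y_*/2$, so $|w-(\kappa+\ii)y_*|\le\kappa y_*$. Thus $0\le a\le2\kappa y_*\le1/(2B)$ and $0.9y_*\le b\le1.1y_*$. As $b\le1.1\pi$, we have $1-\cos b\ge b^2/8\ge y_*^2/10$. Also $3Ba^2\le12B\kappa^2y_*^2\le\beta_1y_*^2/20$. The claim follows from \eqref{eq:wedge}.
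\item The panel contains $0$. Then $|w|\le1/(4BN)$, and $|\Psi_{s,t}(w)-nw|\le(2(A+S)+n)|w|\le1$.
\end{enumerate}
In both cases $|\re w|\le1/2$. So \eqref{eq:duhamel} shows that
\[
f(y)=\hat G(t,(\kappa+\ii)y)\,e^{-n(\kappa+\ii)y}
\]
is bounded by $M$ on the disc $|y-y_*|\le5\ell/3$. By Cauchy's estimates, on the panel $f$ is within $\frac52M(3/5)^{2J}\le\frac52Me^{-J}$ of its Taylor polynomial of degree $2J-1$. The Gauss rule is exact for that polynomial and has positive weights. Its error is therefore at most $5Me^{-J}$ times the length of the panel.

Finally, $\hat G$ is $2\pi\ii$-periodic and real on the real axis. Deform the segment from $-\ii\pi$ to $\ii\pi$ into the two segments joining $0$ to $(\kappa\pm\ii)\pi$. The horizontal pieces cancel by periodicity, and we obtain
\[
\hat P_n(t)=\frac1\pi\im\Big((\kappa+\ii)\int_0^\pi f(y)\,dy\Big).
\]
Summing over the panels gives $|\Sigma_n-\hat P_n|\le6Me^{-J}\le\eta/2$.
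\end{proof}

It remains to show that the feedback does not amplify these errors. Gronwall's inequality would lose a factor exponential in $N$. We use instead that the error evolves under a Markov generator, whatever the position of the gates.

\begin{thm}[\textbf{Uniform accuracy}]\label{thm:accuracy}
Let $N\ge\max\{2,m\}$ and $0<\eps\le1$. The multi-logistic queue model has order at most $C\log N\log(N/\eps)$, where $C$ depends only on $B,\beta_1,m$. For every input of volume at most $N$ and at all times,
\[
|q-\E Q|\le\eps,\qquad |Y-\bar Y|\le\frac{\eps\mu}N,\qquad
\sum_{0\le n\le2N}|p_n-P_n|\le\frac\eps N .
\]
\end{thm}

\begin{proof}
There are $O(\log N)$ logistic queues and panels, and $J=O(\log(N/\eps))$. This gives the order.

Put $e=\hat P-P$ and write
\[
p_n-P_n=\chi_n(\clip\hat P_n-P_n)+\chi_n(\clip\Sigma_n-\clip\hat P_n)-(1-\chi_n)P_n .
\]
Since $P_n\in[0,1]$, the number $\clip\hat P_n$ lies between $P_n$ and $\hat P_n$. The last two terms are bounded by Propositions \ref{prop:open} and \ref{prop:closed}. Hence there are measurable functions $\theta_n,\rho_n$ with
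\begin{equation}\label{eq:sector}
p_n-P_n=\theta_ne_n+\rho_n,\qquad 0\le\theta_n\le1,\qquad|\rho_n|\le\eta .
\end{equation}
Subtracting the equation for $P$ from \eqref{eq:signed} gives
\[
e'=\Big[\mathcal A_te+\mu\sum_{l<m}\gamma_l\theta_le_l(\delta_l-\delta_{l-1})\Big]+\mu\sum_{l<m}\gamma_l\rho_l(\delta_l-\delta_{l-1}).
\]
Regard the $\theta_l$ as given functions of time. The bracket is then the forward operator of a Markov chain on $\mathbb Z$ with bounded rates. This chain is the free walk with its downward rate at $0\le l<m$ changed to $\mu(1-\gamma_l\theta_l)\ge0$. Its evolution does not increase the $\ell^1$ norm, so
\[
\|e(t)\|_1\le2m\eta\int_0^t\mu\le2m\eta N .
\]
By \eqref{eq:sector}, $\sum_{n\le2N}|p_n-P_n|\le(2mN+2N+1)\eta\le\eps/N$. The bound on $Y-\bar Y$ follows from \eqref{eq:mean}, and integrating it gives the bound on $q-\E Q$.
\end{proof}

\begin{rem}
The theorem assumes nothing about the load or about how fast the rates vary. It bounds the number of equations, and not the number of time steps needed to integrate them. The modes may be exponentially large while the gates are closed, just as $e^{\alpha r}$ may be in the logistic model.
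\end{rem}

\section{The optimal number of equations}\label{sec:optimal}

In this section $B=m=1$, and
\[
\Phi=\sqrt d+\frac d{\log N}.
\]

\begin{thm}[\textbf{Error law}]\label{thm:law}
There are absolute constants $c,C,N_0>0$ such that, for $N\ge N_0$ and $1\le d\le\sqrt N$,
\[
\sqrt N\,e^{-C\Phi}\le\mathcal E_d(N)\le C\sqrt N\,e^{-c\Phi}.
\]
In particular, the least order that guarantees an error of at most one packet is $\Theta(\log^2N)$.
\end{thm}

\subsection{Lower bound}

We look for two traffic histories that leave the model in the same state but have different effects on the queue. We find them near the critical input $X=\mu=1$. In this subsection $P_0(t)$ is the probability that the \emph{critical} queue is empty, and $\E_f$ is expectation under the input $X=1+f'$, $\mu=1$.

\begin{lem}[\textbf{Response at critical load}]\label{lem:response}
Let $T\ge1$. Let $f\in C^1[0,2T]$ vanish at $0$ and on $[T,2T]$, with $|f'|\le1/2$ and $\|f'\|_2\le1$. For $T\le t\le2T$,
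\[
\Big|\E_fQ(t)-\E_0Q(t)+\int_0^Tf(s)P_0(s)P_0(t-s)\,ds\Big|\le C\sqrt T\,\|f'\|_2^2 .
\]
Moreover, for $a>0$ and $t\ge1$,
\begin{gather}
\int_0^\infty e^{-as}P_0(s)\,ds=\frac{\sqrt{1+4/a}-1}2,\label{eq:laplace}\\
ct^{-1/2}\le P_0(t)\le Ct^{-1/2},\qquad |P_0'(t)|\le Ct^{-3/2}.\label{eq:decay}
\end{gather}
\end{lem}

\begin{proof}
In the critical queue, let $D(s,t)$ be the probability that no service is wasted in $(s,t]$. By symmetry and time reversal of the free walk, $D(0,t)=P_0(t)$. Decomposing according to the last wasted service,
\begin{equation}\label{eq:last}
D(s,t)=1-\int_s^tP_0(v)P_0(t-v)\,dv .
\end{equation}
At $s=0$ this reads $P_0+P_0*P_0=1$, which gives \eqref{eq:laplace}. Inverting the transform,
\[
P_0(t)=\frac1{2\pi}\int_0^4e^{-\lambda t}\sqrt{\frac{4-\lambda}\lambda}\,d\lambda ,
\]
and \eqref{eq:decay} follows.

Let $s_i$ be the arrival times. As $\int f'=0$, the likelihood ratio of the perturbed arrivals is $\Lambda=\prod_i(1+f'(s_i))$. Put $\Lambda_1=\sum_if'(s_i)$ and $\nu=\|f'\|_2^2$. The Poisson moment formulas give $\E_0\Lambda_1=0$, $\E_0\Lambda^2=e^\nu$ and $\E_0\Lambda\Lambda_1=\E_0\Lambda_1^2=\nu$. Therefore
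\[
\E_0(\Lambda-1-\Lambda_1)^2=e^\nu-1-\nu\le\nu^2 .
\]
Doob's inequality gives $\E_0Q(t)^2\le CT$. By Cauchy--Schwarz, $\E_fQ(t)-\E_0Q(t)$ is within $C\sqrt T\nu$ of $\E_0[\Lambda_1Q(t)]$.

An extra arrival at time $s$ raises $Q(t)$ by one if the original queue wastes no service in $(s,t]$. Otherwise it leaves $Q(t)$ unchanged. The Mecke formula \cite[Theorem 4.1]{LP} thus gives $\E_0[\Lambda_1Q(t)]=\int_0^Tf'(s)D(s,t)\,ds$. Integrating by parts with \eqref{eq:last} completes the proof.
\end{proof}

\begin{prop}[\textbf{Lower bound}]\label{prop:lower}
Let $N\ge N_0$ and $1\le d\le\sqrt N$. For every model of order $d$ there is a continuous inflow $X:[0,N/2]\to[1/2,3/2]$ with mean value $1$ such that, with $\mu=1$,
\[
\sup_t|q(t)-\E Q(t)|\ge\sqrt N\,e^{-C\Phi}.
\]
\end{prop}

\begin{proof}
\textit{Step 1: a sphere of inputs.} Put $T=N/4$ and
\[
r=\min\{\lceil\sqrt d\,\rceil,\lfloor\tfrac18\log N\rfloor\},\qquad k=\lceil(d+3)/r\rceil,\qquad n=kr .
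\]
Then $n\ge d+3$ and $k+r\le C\Phi$. Let $L=C_1(k+r)$ and $U=Le^{2r}$, where the absolute constant $C_1\ge1$ is chosen in Step 2. For $N_0$ large we have $U\le CC_1N^{3/4}\le T/4$. For $1\le j\le n$ define
\[
\tau_j=\sqrt{L/T}\,e^{j/k}\le\sqrt{U/T}\le\frac12,\qquad
a_j=\frac{4\tau_j^2}{1-\tau_j^2}\in\Big[\frac{4L}T,\frac{6U}T\Big].
\]
Let $\mathcal S$ be the set of unit vectors $z\in\mathbb R^n$ with $\sum z_j=\sum a_jz_j=0$. It is a sphere of dimension at least $d$. For $z\in\mathcal S$ put $g(v)=\sum_jz_je^{-a_jv}$. Then $g(0)=g'(0)=0$, and for $v\ge0$,
\begin{equation}\label{eq:g}
|g(v)|\le\sqrt n\,e^{-4Lv/T},\qquad|g'(v)|\le6\sqrt n\,U/T .
\end{equation}
Fix a smooth $\zeta:[0,1]\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Define
\[
f_z(s)=\frac{\zeta(s/T)\,g(T-s)}{P_0(s)}\quad\text{on }[0,T],\qquad f_z=0\quad\text{on }[T,2T].
\]
This function is $C^1$ and is linear in $z$. By \eqref{eq:decay} and \eqref{eq:g}, $|f_z'|\le C\sqrt n\,U/\sqrt T$. The integral in Lemma \ref{lem:response}, at time $T+u$, equals
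\[
I_z(u)=\int_0^T\zeta(1-v/T)\,g(v)P_0(u+v)\,dv .
\]

\textit{Step 2: every direction has an effect.} By \eqref{eq:laplace}, the Laplace transform of $P_0$ at $a_j$ is $(1/\tau_j-1)/2$. Taking a divided difference, or a derivative if $i=j$, we get
\[
\int_0^\infty\!\!\int_0^\infty e^{-a_iu-a_jv}P_0(u+v)\,du\,dv=\frac{(1-\tau_i^2)(1-\tau_j^2)}{8\tau_i\tau_j(\tau_i+\tau_j)} .
\]
Put $b_j=\frac14z_j(1-\tau_j^2)\tau_j^{-3/2}$. Since $\sech(x/2)=\int_{\mathbb R}e^{\ii x\xi}\sech(\pi\xi)\,d\xi$,
\begin{align*}
\int_0^\infty\!\!\int_0^\infty g(u)g(v)P_0(u+v)\,du\,dv
&=\sum_{i,j}b_ib_j\sech\frac{i-j}{2k}\\
&=\int_{\mathbb R}\Big|\sum_jb_je^{\ii j\xi/k}\Big|^2\sech(\pi\xi)\,d\xi\\
&\ge2\pi k\,e^{-\pi^2k}\sum_jb_j^2\ \ge\ c\,e^{-\pi^2k}(T/U)^{3/2}.
\end{align*}
In the last line we kept only $|\xi|\le\pi k$ and used Parseval's identity.

The double integral differs from $\int_0^TgI_z$ only through points with $\max\{u,v\}\ge T/2$. By \eqref{eq:decay} and \eqref{eq:g}, these contribute at most $CnT^{3/2}e^{-2L}$. Since $n\le e^{k+r}$ and $U^{3/2}\le e^{L+3r}$, a large absolute $C_1$ makes this at most half of the lower bound just found. Also $\int_0^T|g|\le\sqrt n\,T$. It follows that, with $V=e^{C(k+r)}$ and for all $z\in\mathcal S$,
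\[
\max_{0\le u\le T}|I_z(u)|\ge\frac{\sqrt T}V,\qquad \|f_z'\|_\infty\le\frac V{\sqrt T},\qquad\|f_z'\|_2\le V .
\]

\textit{Step 3: the model misses a direction.} Feed the model with $X=1+\delta f_z'$, where $\delta=cV^{-3}$ and $c$ is small. These inflows have the form required in the statement. The state $\mathbf x(T)\in\mathbb R^d$ depends continuously on $z$. By the Borsuk--Ulam theorem it takes the same value at some pair $z,-z$. The two inflows agree on $[T,2T]$, so the two predictions agree there as well.

On the other hand, Lemma \ref{lem:response} shows that at some time in $[T,2T]$ the two true means differ by at least
\[
2\delta\sqrt T/V-2C\sqrt T\delta^2V^2\ge\delta\sqrt T/V .
\]
One of the two predictions is wrong by at least half of this amount, which is at least $\sqrt Ne^{-C\Phi}$.
\end{proof}

\begin{rem}
Of the regularity in Definition \ref{def:model}, only the continuity of $z\mapsto\mathbf x(T)$ was used. All the inflows in the proof have the same mean. Hence the bound also covers models whose parameters are fitted to the mean inflow, as $\alpha$ is in \cite{CRV}.
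\end{rem}

\subsection{Upper bound with few equations}

Theorem \ref{thm:accuracy} uses at least order $\log^2N$ equations. For smaller $d$ we pass to a Brownian queue and then to a packet queue of much smaller volume. We use the strong approximation of Koml\'os, Major and Tusn\'ady \cite{KMT}, see also \cite[Section 7.5]{EK}. It couples a unit Poisson process $\Pi$ with a standard Brownian motion $W$ so that
\begin{equation}\label{eq:kmt}
\E\sup_{u\le U}|\Pi(u)-u-W(u)|\le C\log U\qquad(U\ge2).
\end{equation}

\begin{prop}[\textbf{Brownian queue}]\label{prop:brownian}
Let $N,V>0$ and $K\ge2$. There is a model of order at most $C\log^2K$, driven by bounded piecewise continuous rates $x'$ and $\sigma'\ge0$, with the following property. If $x(0)=\sigma(0)=0$, $\sigma\le N$ and $\int|x'|\le V$, then at all times
\[
|q(t)-\E\,\Gamma(x+W\circ\sigma)(t)|\le C\sqrt{N/K}.
\]
The constant $C$ does not depend on $N$, $V$ or $K$.
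\end{prop}

\begin{proof}
By Brownian scaling we may take $N=1$. Put $\xi=W\circ\sigma$ and
\[
\Omega=\sup_{0\le u\le v\le1}\big(|W(v)-W(u)|-K(v-u)\big).
\]
If $D$ is the H\"older constant of $W$ on $[0,1]$ with exponent $1/3$, then $\Omega\le D^{3/2}K^{-1/2}$. Thus $\E\Omega\le CK^{-1/2}$.

\textit{Step 1: removing steep rises.} Let $v_1=\Gamma(x-K\sigma)$ and $\bar x=x-v_1$. Then
\[
\bar x(t)=\min_{s\le t}\big(x(s)+K(\sigma(t)-\sigma(s))\big)\le x(t).
\]
By the definition of $\Omega$, $\bar x(t)+\xi(t)\ge\min_{[0,t]}(x+\xi)-\Omega$. Consequently
\[
\Gamma(x+\xi)(t)-v_1(t)-\Gamma(\bar x+\xi)(t)=\min_{[0,t]}(\bar x+\xi)-\min_{[0,t]}(x+\xi)\in[-\Omega,0].
\]

\textit{Step 2: removing steep falls.} Let $v_2=\Gamma(\bar x+K\sigma)$ and $\tilde x=v_2-K\sigma$. Fix $t$, and let $\tau$ be the last zero of $v_2$ in $[0,t]$. For $s\le\tau$, the increments of both $\bar x$ and $\tilde x$ over $[s,\tau]$ are at most $-K(\sigma(\tau)-\sigma(s))$. So $\Gamma(\bar x+\xi)(\tau)$ and $\Gamma(\tilde x+\xi)(\tau)$ both lie in $[0,\Omega]$. On $[\tau,t]$ the paths $\bar x$ and $\tilde x$ have the same increments. Hence
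\[
|\Gamma(\bar x+\xi)(t)-\Gamma(\tilde x+\xi)(t)|\le\Omega .
\]

\textit{Step 3: two logistic queues.} Choose $\alpha$ with $\alpha^{-1}\log(1+\alpha(V+2K))\le1/K$, and set
\[
r_1=\Gamma_\alpha(x-K\sigma),\qquad r_2=\Gamma_\alpha(x-r_1+K\sigma),\qquad y=r_2-K\sigma .
\]
By Lemma \ref{lem:logistic}, $(x-r_1+K\sigma)'\le2K\sigma'$, and therefore $r_2'\le2K\sigma'$. Since $r_2\ge0$, we get $\int|y'|\le5K$. The same lemma gives $|r_1-v_1|\le1/K$ and $|r_2-v_2|\le3/K$. With Steps 1 and 2,
\begin{equation}\label{eq:filter}
|\Gamma(x+\xi)-r_1-\Gamma(y+\xi)|\le2\Omega+7/K .
\end{equation}

\textit{Step 4: a queue of small volume.} Put $h=K^{-2}$ and consider the $M_t/M_t/1$ queue $\tilde Q$ with input
\[
\tilde X=\frac{\sigma'}{2h^2}+\frac{(y')^+}h,\qquad \tilde\mu=\frac{\sigma'}{2h^2}+\frac{(y')^-}h .
\]
Its volume is at most $4K^4$. Its free walk can be written as
\[
h\tilde Z=y+h(\Pi_1-\Pi_2)\Big(\frac\sigma{2h^2}\Big)+\mathcal M,
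\]
where $\Pi_1,\Pi_2$ are independent unit Poisson processes and $\mathcal M$ is a centred martingale of variance at most $h\int|y'|\le5/K$. By \eqref{eq:kmt} and Doob's inequality,
\[
|h\E\tilde Q-\E\Gamma(y+\xi)|\le Ch\log K+CK^{-1/2}.
\]
Theorem \ref{thm:accuracy} gives a prediction $\tilde q$ within $1$ of $\E\tilde Q$, using $O(\log^2K)$ equations. Adjoin the equations for $r_1,r_2$. The rates $\tilde X,\tilde\mu$ are locally Lipschitz functions of $(r_1,r_2,x',\sigma')$, so the combined system is a model. By \eqref{eq:filter}, $q=r_1+h\tilde q$ has the stated accuracy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
The lower bound is Proposition \ref{prop:lower}. For the upper bound, let $C_2\ge1$ be the constant in Theorem \ref{thm:accuracy}.

If $d\ge2C_2\log^2N$, apply that theorem with $\eps=\exp(-d/(2C_2\log N))$. The order is at most $d$, and $\Phi\le2d/\log N$, so the bound holds.

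Otherwise $\Phi\le C\sqrt d$. Put $x=\int(X-\mu)$ and $\sigma=\int(X+\mu)$. Applying \eqref{eq:kmt} to arrivals and services gives
\begin{equation}\label{eq:diffusion}
|\E Q-\E\Gamma(x+W\circ\sigma)|\le C\log N .
\end{equation}
Take $K=e^{c\sqrt d}$, with $c$ so small that $K\le\sqrt N$ and $C\log^2K\le d$. If $K\ge2$, Proposition \ref{prop:brownian} and \eqref{eq:diffusion} give an error of at most $C\sqrt{N/K}$. If $K<2$, then $\Phi$ is bounded. In that case one logistic queue with large $\alpha$ suffices, since its error is at most $1+2\E\|Z-x\|_\infty\le1+4\sqrt N$.
\end{proof}

\subsection{Linear models}

Call a model \textit{linear} if $F$ and the prediction are affine in the state. Their coefficients may depend on time and on the current rates. This includes truncations of the forward equations and Galerkin expansions in a fixed basis.

\begin{prop}[\textbf{Nonlinearity is necessary}]\label{prop:linear}
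For large $N$, a linear model with error at most $N^{1/4}$ on all inputs of volume at most $N$ has order $d\ge c\sqrt N$.
\end{prop}

\begin{proof}
Let $T=N/5$, $\ell=C_3\sqrt N$ with $C_3\ge1$, and $n=\lfloor T/(2\ell)\rfloor-1$. Put $a_i=T/2+i\ell$ for $0\le i\le n+1$. Take $\mu=1$, with $X=1+a_i/T$ on $[0,T]$ and $X=1-a_j/T$ on $(T,2T]$. Let $q_{ij}$ be the prediction at time $2T$. For each $j$ it is an affine function of $\mathbf x(T)$, and $\mathbf x(T)$ depends only on $i$. So the matrix $(q_{ij})$ has rank at most $d+1$.

We have $Z(2T)^+\le Q(2T)\le Z(2T)^++\xi_1+\xi_2$, where
\[
\xi_1=-\min_{[0,T]}Z,\qquad\xi_2=Z(2T)-\min_{[T,2T]}Z .
\]
By the gambler's ruin formula, $\Prob(\xi_1\ge k)\le(2/3)^k$ and $\Prob(\xi_2\ge k)\le2^{-k}$. The variable $Z(2T)$ has mean $D=(i-j)\ell$ and variance at most $N$. Thus $0\le\E Z(2T)^+-D^+\le\frac12(\sqrt{D^2+N}-|D|)$. Altogether
\[
|q_{ij}-\ell(i-j)^+|\le N^{1/4}+3+\frac{\sqrt N}{1+|i-j|}.
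\]
Take second differences in $i$, for $1\le i,j\le n$. We obtain a matrix $\ell I+E$ of rank at most $d+1$, with $\sum E_{ij}^2\le CnN$ and $C$ independent of $C_3$. On the kernel of this matrix $E$ acts as $-\ell I$, so $(n-d-1)\ell^2\le CnN$. For large $C_3$ this gives $d+1\ge n/2$.
\end{proof}

\section{Extensions}\label{sec:extensions}

Variable service rates and multiple servers are already part of Theorem \ref{thm:accuracy}. We now treat three further situations considered in \cite{CRV}.

\subsection{Deterministic server}

Let $R$ be a nondecreasing, right-continuous process with $R(0)=0$. Suppose that the work arriving by time $t$ is $R(\int_0^tX)$, and that it is drained at the deterministic speed $\mu(t)$. The backlog is then
\[
Q_R=\Gamma\Big(R\Big(\int X\Big)-\int\mu\Big).
\]
Assume there are constants $\varsigma,C_R>0$ such that, for every $U\ge2$, some coupling satisfies
\begin{equation}\label{eq:strong}
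\E\sup_{u\le U}|R(u)-u-\varsigma W(u)|\le C_R\log U .
\end{equation}
By \eqref{eq:kmt} this holds for the $M_t/D/1$ queue. By \cite{KMT} it also holds for Poisson arrivals of independent, identically distributed bursts with a finite exponential moment, normalized to unit mean rate.

\begin{thm}[\textbf{Deterministic server}]\label{thm:gd1}
Assume \eqref{eq:strong}. For large $N$ and inputs of volume at most $N$, the following hold with constants depending on $\varsigma$ and $C_R$.
\begin{enumerate}
\item Some model of order at most $C\log^2N$ predicts $\E Q_R$ within $C\log N$.
\item Every model that predicts $\E Q_R$ within $N^{1/4}$ has order at least $c\log^2N$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:strong}, $\E Q_R$ is within $C\log N$ of $\E\Gamma(x+W\circ\sigma)$, where $x=\int(X-\mu)$ and $\sigma=\varsigma^2\int X$. Proposition \ref{prop:brownian} with $K=N$ proves the first part.

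For the second, let $(X,1)$ be an input from Proposition \ref{prop:lower} of volume $N'=N/(2\varsigma^2)$, and let $Q$ be its $M_t/M_t/1$ queue. Give the deterministic server the inflow $\varsigma^2(X+1)$ and the speed $2\varsigma^2$. This input has volume $N$. Its Brownian queue has drift $\varsigma^2(X-1)$ and variance rate $\varsigma^4(X+1)$. By \eqref{eq:diffusion}, $\E Q_R=\varsigma^2\E Q+O(\log N)$.

The given model therefore yields a model of the same order $d$ that predicts $\E Q$ within $CN^{1/4}$ on these inputs. By Proposition \ref{prop:lower}, either $d>\sqrt{N'}$ or $\sqrt d+d/\log N'\ge c\log N$. In both cases $d\ge c\log^2N$.
\end{proof}

\subsection{Priority queues}

Let two independent Poisson flows of rates $X_1,X_2$ share one exponential server of rate $\mu$. Let $Q_1,Q_2$ count their packets in the system. Models are now driven by $(X_1,X_2,\mu)$, and the volume is $\int(X_1+X_2+\mu)$.

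If the first flow has preemptive priority, then $Q_1$ and $Q_1+Q_2$ are $M_t/M_t/1$ queues with inflows $X_1$ and $X_1+X_2$. Two multi-logistic models of accuracy $\eps/2$ therefore predict both $\E Q_1$ and $\E Q_2$ within $\eps$. The total order is $O(\log N\log(N/\eps))$.

\subsection{Separation of flows}

Under FIFO the situation is different, because the buffer records the order in which the packets of the two flows arrived.

\begin{prop}[\textbf{Cost of FIFO separation}]\label{prop:fifo}
Suppose the two flows are served in order of arrival. If $N$ is large and $1\le d\le c\sqrt N$, then every model of order $d$ makes an error of at least $cN/d$ in $\E Q_1$ on some input of volume $N$.
\end{prop}

\begin{proof}
Let $T=N/6$, $n=d+1$ and $\ell=T/(6n)$. Put $s_i=T/2+3i\ell$ for $0\le i\le n$, and $I_j=[s_{j-1}+\ell,s_{j-1}+2\ell]$ for $1\le j\le n$. For $z\in\mathbb R^n$ with $\|z\|_\infty=1$, take on $[0,2T]$
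\[
\mu=1,\qquad X_1=1+\sum_jz_j\mathbf 1_{I_j},\qquad X_2=2-X_1 .
\]
The law of the total queue $Q$ does not depend on $z$. A packet added at time $s$ is present at time $t>s$ exactly when the number $S_{s,t}$ of service opportunities in $(s,t]$ is at most $Q(s)$. Call the probability of this event $D(s,t)$. By the Mecke formula, $\E Q_1(t)=\int_0^tX_1(s)D(s,t)\,ds$.

Since $Q(s)-Z(s)\ge0$ and $\Prob(Q(s)-Z(s)\ge k)\le2^{-k}$, the variable $Q(s)-S_{s,t}-(2s-t)$ has second moment at most $CT$. By Chebyshev's inequality,
\[
|D(s,t)-\mathbf 1_{\{2s>t\}}|\le CT/(2s-t)^2 .
\]
Every $I_j$ is at distance at least $\ell$ from every $s_i$. Hence the part of $\E Q_1(2s_i)$ that depends on $z$ is
\[
\Delta_i(z)=\sum_jz_j\int_{I_j}D(s,2s_i)\,ds=\ell\sum_{j>i}z_j+O(T/\ell).
\]
Choose $j$ with $|z_j|=1$ and compare $\Delta_{j-1}$ with $\Delta_j$. If $d\le c\sqrt N$ with $c$ small, we get $\max_i|\Delta_i(z)|\ge\ell/4$.

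By the Borsuk--Ulam theorem, some pair $z,-z$ gives the same state at time $T$. The two predictions then agree at all the times $2s_i\in[T,2T]$. As $\Delta_i$ is odd in $z$, one of them is wrong by at least $\ell/4$.
\end{proof}

\begin{rem}
The proposition applies to the rule of \cite{CRV} that divides the outflow in proportion to the current inflows. On these overloaded inputs, any model of fixed order misassigns a fixed fraction of the traffic.
\end{rem}

\section{Conclusions}

For an initially empty $M_t/M_t/1$ queue, $\Theta(\log^2N)$ differential equations are necessary and sufficient to predict the mean size within one packet on all inputs of volume $N$. Theorem \ref{thm:law} gives the trade-off between size and error for all $d\le\sqrt N$, up to constants in the exponent. The model that attains it is explicit, and logistic queues supply the nonlinear gating that it relies on. Preemptive priorities keep the same order, while FIFO separation of flows needs at least order $\sqrt N$ equations.

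\medskip

Our constants were chosen to keep the proofs short, and we have not evaluated the model numerically. The results do not cover finite buffers or queues in series. Whether those systems also have models of polylogarithmic order is not settled here.

\end{document}
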